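# Beyond Edgeworth Expansions for Power: First Order Efficiency Need Not Imply Second Order Efficiency for Conditional Tests in Batched Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Edgeworth expansions have been developed to control the size of tests after batched bandit experiments, and a matching theory of power was left open. For independent data, that theory rests on the principle that first order efficiency implies second order efficiency. We show that the principle can fail for adaptive data, and we determine by how much.

We study one-sided tests of a contrast of arm means, conditional on the realized design. The algorithm is known, acts on batch means, and samples every arm in every batch. The answer depends on one function: the critical value of the optimal similar test in the Gaussian limit, as a function of the nuisance statistic.

Suppose that the design event is convex in the batch means and that the noise is unknown with exponential tails. Fix any $k>0$ and consider tests with size error at most $n^{-k}$. If the critical value is affine, their best local power is within a negative power of $n$ of the first order envelope. Otherwise it exceeds that envelope by $\exp(-\Theta(\sqrt{\log n}))$, at all but an arbitrarily small fraction of the effect sizes in a given compact interval. This excess is larger than every correction term of an Edgeworth expansion. It occurs for inference on an arm that $\epsilon$-greedy favors throughout, when the arms are nearly tied. For Gaussian noise of known variance, the lower bound needs no convexity.

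## 1 Introduction

Data collected by a bandit algorithm are often reused to test hypotheses about the arms. Two lines of work address how well this can be done.

The first concerns size. Suitably weighted statistics are asymptotically normal [3, 4], and weak limits are known for two-stage designs [7]. For batched bandits, [1, 2] go further and derive Edgeworth expansions of arbitrary order.

The second concerns power. Gaussian limit experiments give first order power envelopes [5, 6]. When the target or the design is chosen from the data, it is natural to require validity conditionally on that choice. In the limit experiment there is then a uniformly most powerful similar test [8, 9, 10].

Power analysis at higher order, proposed as future work in [1], would join these two lines. Two questions arise.

1. **Does the power envelope have an expansion?** In regular models with independent data, the best power among tests of size $\alpha+o(n^{-1/2})$ has the form $\beta_0+n^{-1/2}\beta_1+o(n^{-1/2})$.
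2. **Is it enough to correct the size of a first order efficient test?** With independent data it is, under regularity conditions: the corrected test attains the $n^{-1/2}$ term as well [11, 12].

The answer to both questions is negative in one of the simplest bandit experiments.

**Example 1.** *Two nearly tied arms receive equal shares of a first batch. The leader receives a share $1-\epsilon$ of a second batch, and we test its mean conditionally on its having led. There is a first order efficient test whose size error is smaller than every power of $n$. Yet for every $k$, at most effect sizes, a test with size error at most $n^{-k}$ is more powerful by at least $\exp(-B\sqrt{\log n})$, for a constant $B$.*

Where does the extra power come from? Size errors are averaged over the nuisance statistic by a Gaussian kernel. An oscillation of frequency $\Omega$ in the critical value therefore changes the size by only $e^{-c\Omega^2}$. Its effect on power is governed by the complex singularities of the optimal critical value. Our main lemma shows that this effect is at least $e^{-B\Omega}$ at some frequency above $\Omega$, unless the critical value is affine. Taking $\Omega$ of order $\sqrt{\log n}$ gives the result. In a nonadaptive experiment the critical value is constant, so the effect is absent.

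Several ingredients have precedents. Nearly similar tests are studied as approximations to similar tests in [13], and the cost of conditional coverage for a selected mean is studied in [14]. We know of no earlier rate for the power gained by relaxing similarity in these problems. Linnik [15] used analytic continuation to study similar tests in the Behrens–Fisher problem. Rates of the form $\exp(-c\sqrt{\log n})$ are familiar in Gaussian deconvolution [16], and our upper bound is of that kind. To pass to non-Gaussian noise we use leave-one-out unbiased estimators of zero, which go back to Hoeffding [17]; see also [18].

Section 2 describes the model. Section 3 states the results, Section 4 applies them to specific algorithms, and Section 5 discusses what remains open. Appendix A contains the Gaussian proofs and Appendix B treats unknown noise.

Two qualifications apply throughout. (i) Size error means the two-sided deviation from $\alpha$, conditional on the design. (ii) An envelope is the best power at a given alternative, and the test attaining it may depend on that alternative.

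## 2 Setup

### 2.1 Batched Bandit Framework

There are $K\ge2$ arms and $S\ge2$ batches. The rewards $R_{a,1},R_{a,2},\dots$ of arm $a$ are i.i.d. with mean $\mu_a$, independently across arms. Before each batch the algorithm chooses a strategy, which fixes the number of pulls of each arm.

Fix one sequence of strategies and let $\mathcal D$ be the event that it is realized. On $\mathcal D$, arm $a$ is pulled $n\nu_{s,a}$ times in batch $s$, where every $\nu_{s,a}$ is positive. We let $n$ range over the integers that make these counts integral, and put $\nu_a=\sum_s\nu_{s,a}$.

Regard the rewards as drawn in advance and cut into batches by this schedule, with batch means $\bar R_{s,a}$. Fix a reference vector $\mu^0$ and put $Y_{s,a}=\sqrt n(\bar R_{s,a}-\mu_a^0)$. We assume that
$$P(\mathcal D\mid\text{rewards})=w\big((Y_{s,a})_{s<S,\;a\le K}\big).\tag{1}$$
Here $w$ is known, measurable, $[0,1]$-valued, independent of $n$, and not almost everywhere zero. It may be discontinuous. Some results require $w$ to be log-concave, as is the indicator of any convex set.

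**Example 2 ($\epsilon$-greedy).** *Let the coordinates of $\mu^0$ be equal, and let $\mathcal D$ say that a prescribed arm has the strictly largest cumulative mean after each batch. Then $w$ is the indicator of a convex polyhedral cone.*

**Example 3 (Clipped Thompson sampling).** *With two arms, two batches and a flat Gaussian prior, the event that arm 1 receives the largest permitted share is a half-space.*

### 2.2 Conditional Tests in the Gaussian Experiment

Fix $\alpha\in(0,1)$ and a vector $\ell\ne0$. We test $\ell^\top\mu=\ell^\top\mu^0$ against larger values, conditionally on $\mathcal D$. Tests may be randomized.

Suppose first that the rewards are Gaussian with known variances $\sigma_a^2>0$. Let $\bar R_a$ be the pooled mean of arm $a$, and put
$$X_a=\sqrt{n\nu_a}\,(\bar R_a-\mu^0_a)/\sigma_a.\tag{2}$$
Rotate coordinates so that $X=(Z,U)$, where $Z$ is the component along $(\ell_a\sigma_a/\sqrt{\nu_a})_a$. Before conditioning, $Z\sim N(t,1)$ and $U\sim N(h,I_{K-1})$ are independent. The null hypothesis is $t=0$, and $h$ is a nuisance parameter. By sufficiency we may take a test to be a function $\psi(z,u)$.

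Write $\varphi$ for the standard normal density in any dimension, and define
$$\begin{gathered}W(z,u)=E[w\mid X=(z,u)],\qquad m(u)=\int W(z,u)\varphi(z)\,dz,\\ H(z,u)=\int_z^\infty W(y,u)\varphi(y)\,dy-\alpha m(u).\end{gathered}\tag{3}$$
The **critical function** $q$ is the unique real solution of $H(q(u),u)=0$. Let $\phi=1\{z>q(u)\}$.

The design has probability $p(t,h)=E_{t,h}W$, and a test has conditional power $\pi_\psi(t,h)=E_{t,h}[W\psi]/p(t,h)$. The envelope at tolerance $\delta\ge0$ is
$$\beta_\delta(t,h)=\sup\Big\{\pi_\psi(t,h):\ \sup_{h'}|\pi_\psi(0,h')-\alpha|\le\delta\Big\}.$$

**Lemma 1.** *Put $A_\psi(u)=\int W(z,u)\{\psi(z,u)-\alpha\}\varphi(z)\,dz$. Then $|A_\psi|\le1$, and for $t>0$,*
$$(A_\psi*\varphi)(h)=p(0,h)\{\pi_\psi(0,h)-\alpha\},\tag{4}$$
$$p(t,h)\{\pi_\psi(t,h)-\pi_\phi(t,h)\}\le e^{-t^2/2}\int A_\psi(u)\,e^{tq(u)}\varphi(u-h)\,du.\tag{5}$$

*Proof.* Identity (4) is Fubini's theorem. For (5), integrate $(\psi-\phi)(e^{tz}-e^{tq(u)})\le0$ against $W(z,u)\varphi(z)\varphi(u-h)$ and use $A_\phi=0$. ∎

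If $\delta=0$, then (4) forces $A_\psi=0$ almost everywhere. Hence $\beta_0=\pi_\phi$ for $t>0$. This is the known first order optimality of $\phi$ [8, 9].

## 3 Main Result: The Power Envelope of Higher Order Accurate Tests

From now on, fix $h\in\mathbb R^{K-1}$ and a compact interval $I\subset(0,\infty)$ of effect sizes.

**Theorem 1 (Gaussian rewards).** *Assume (1), with Gaussian rewards of known variances.*

*(a) If $q$ is affine, then $\beta_\delta(t,h)-\beta_0(t,h)\le C\delta$ for all $t\in I$.*

*(b) If $q$ is not affine, then for every $\eta>0$ there is $B<\infty$ such that, for all small $\delta>0$,*
$$\beta_\delta(t,h)-\beta_0(t,h)\ge\exp\big(-B\sqrt{\log(1/\delta)}\big)$$
*for all $t\in I$ outside a set, depending on $\delta$, of Lebesgue measure less than $\eta$.*

*(c) If $w$ is log-concave, there is $b>0$ such that, for all small $\delta>0$ and all $t\in I$,*
$$\beta_\delta(t,h)-\beta_0(t,h)\le\exp\big(-b\sqrt{\log(1/\delta)}\big).$$

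Now let the noise be unknown. Fix $L>1$, and let $\mathcal F$ contain all $K$-tuples $G$ of reward laws with
$$\int e^{|x-\mu(G_a)|/L}\,dG_a(x)\le L\qquad(a\le K).$$
Means and variances are unknown, the arms may have different shapes, and lattice laws are allowed. Call a test **$k$-accurate** if
$$\big|E_G[(\psi-\alpha)1_{\mathcal D}]\big|\le n^{-k}\quad\text{for all }G\in\mathcal F\text{ with }\ell^\top\mu(G)=\ell^\top\mu^0.\tag{6}$$
As in [8], the conditional error is weighted by the probability of the design.

Fix $F=(F_a)$ with means $\mu^0$, variances $\sigma_a^2>0$, and $\int e^{2|x-\mu_a^0|/L}dF_a<L$. Let $F_n^{t,h}$ be the exponential tilt of $F$ under which the vector (2) has mean $(t,h)$. Let $\mathcal B_{n,k}(t,h)$ be the supremum of $E[\psi\mid\mathcal D]$ under $F_n^{t,h}$ over all $k$-accurate tests. The functions $q$ and $\beta_0$ are computed with the variances of $F$.

**Theorem 2 (Unknown noise).** *Assume (1) with $w$ log-concave, and fix $k>0$. There are $a,b>0$ such that the following hold for all large $n$.*

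*(a) Some $k$-accurate test has conditional power within $n^{-a}$ of $\beta_0(t,h)$ for all $t\in I$. One sequence of tests works for every $k$.*

*(b) If $q$ is affine, then $|\mathcal B_{n,k}(t,h)-\beta_0(t,h)|\le n^{-a}$ for all $t\in I$.*

*(c) If $q$ is not affine, then for every $\eta>0$ there is $B<\infty$ such that, for all large $n$,*
$$\exp\big(-B\sqrt{\log n}\big)\le\mathcal B_{n,k}(t,h)-\beta_0(t,h)\le\exp\big(-b\sqrt{\log n}\big).\tag{7}$$
*The upper bound holds for all $t\in I$. The lower bound holds outside a set of $t$, depending on $n$, of measure less than $\eta$.*

**Corollary 1.** *In case (c), for almost every $t>0$ we have $\mathcal B_{n,k}(t,h)\to\beta_0(t,h)$ and*
$$\limsup_{n\to\infty}n^{a'}\{\mathcal B_{n,k}(t,h)-\beta_0(t,h)\}=\infty\quad\text{for every }a'>0.$$
*Thus the envelope has no expansion in powers of $n^{-1/2}$. No sequence of tests with power $\beta_0+O(n^{-a'})$, for any $a'>0$, comes within $o(n^{-1/2})$ of it.*

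*Proof.* By Fatou's lemma, the set of $t\in I$ that are exceptional for all large $n$ has measure at most $\eta$. Let $\eta\to0$ and exhaust $(0,\infty)$ by intervals $I$. ∎

**Remark 1.** Raising $k$ changes only the constants in (7). No finite order of size correction restores the classical theory. By Theorem 1, the failure is present even for Gaussian noise, where all Edgeworth corrections vanish.

## 4 Examples

The following criteria decide the case in several standard problems.

**Proposition 1.** *(a) Suppose that $W(z,u)$ is strictly increasing in $z$, and that for each $z$ it tends to 1 as $u$ moves to infinity along a fixed ray. Then $q$ is not affine.*

*(b) Suppose that $K=2$, the target is $\mu_1-\mu_2$, and $w$ is unchanged when a common constant is added to all its arguments. Then $q$ is constant.*

*Proof.* (a) Let $z_\alpha$ be the upper normal quantile. A strictly increasing weight gives $q(u)>z_\alpha$ for every $u$. By dominated convergence, $q\to z_\alpha$ along the ray. An affine function with a finite limit along a ray is constant on it, so $q$ cannot be affine.

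(b) A common shift of the two arms fixes $Z$ and moves $U$ over the whole line. Hence $W$ does not depend on $u$. ∎

Given $X$, raising the pooled mean of an arm shifts all of its batch means upward. Part (a) therefore applies to each problem below, with the ray that sends the competing arms to $-\infty$:

- the mean of arm 1 under $\epsilon$-greedy, given that it led after each of the first $S-1$ batches, for any $K,S\ge2$;
- the difference between such a leading treatment and a control arm, when at least two treatments compete and the control does not;
- the mean of arm 1 in Example 3.

Each of these events is convex, so (7) holds for all three. This proves Example 1.

Part (b) covers the two-arm margin under a shift-invariant algorithm. That is the setting of the batched OLS test in [1, 3], and there the conditional problem does not show the phenomenon.

## 5 Discussions

For log-concave design weights, the power of higher order accurate conditional tests obeys a dichotomy. It approaches the first order envelope at a polynomial rate when the critical function is affine. Otherwise the leading correction is $\exp(-\Theta(\sqrt{\log n}))$, and it arises in the Gaussian limit itself. An Edgeworth expansion can still describe the power of a particular test, but in the second case it cannot describe the best attainable power.

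Our tests are devices for locating the envelope. They are randomized and tuned to a neighborhood of $F$, and we make no claim about the size of the gain in small samples. We have not determined the sharp constant in (7), or whether a single test attains the envelope to second order at all alternatives. Unconditional tests, and designs that drop an arm entirely, also remain open.

## A Proofs for the Gaussian Experiment

Constants $c,C>0$ may change from line to line and are uniform in $t\in I$. We write $\hat g(\omega)=\int e^{i\omega\cdot u}g(u)\,du$, and $\bar\Phi=1-\Phi$ for the normal tail.

### A.1 Basic estimates

Given $X=x$, the argument of $w$ is normal with mean $Mx$ and covariance $\Sigma$, for fixed matrices $M$ and $\Sigma$. The covariance is nonsingular because every $\nu_{S,a}$ is positive. Thus
$$W(x)=\int w(y)\varphi_\Sigma(y-Mx)\,dy.$$
So $W$ is entire, and each of its derivatives is bounded on $\mathbb R^K$. For real $x,y$,
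$$|W(x+iy)|\le W(x)e^{C|y|^2},\qquad W(x)\ge ce^{-C|x|^2},\qquad\nabla^2\log W(x)\succeq-CI_K.\tag{8}$$
The last bound holds because $W$ is a Gaussian factor times a Laplace transform, and Laplace transforms are log-convex.

It follows that $m$ and $H$ are entire, and that for complex $u$,
$$\begin{aligned}|H(z,u)|&\le Ce^{C(|z|^2+|u|^2)}&&(z\in\mathbb C),\\ |H(z,u)+\alpha m(u)|&\le e^{C|\operatorname{Im}u|^2}\,\bar\Phi(z)&&(z\in\mathbb R).\end{aligned}\tag{9}$$
For real $u$ we have $\alpha m\le\bar\Phi(q)$ and $(1-\alpha)m\le\Phi(q)$. With (8), this gives
$$|q(u)|\le C(1+|u|),\qquad W(z,u)\varphi(z)\ge ce^{-C|u|^2}\ \text{ for }|z-q(u)|\le1.\tag{10}$$
By implicit differentiation, each derivative of $q$ is bounded by $Ce^{C|u|^2}$, with $C$ depending on the order.

The log likelihood ratio of the first $S-1$ batches at $(0,h')$ has a quadratic term of size at most $\frac12\max_a(1-\nu_{S,a}/\nu_a)|h'|^2$. Jensen's inequality, applied conditionally on $\mathcal D$ at parameter zero, therefore gives
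$$p(0,h')\ge ce^{-c_0|h'|^2}\quad\text{for some }c_0<1/2.\tag{11}$$

We use two classical facts.

**(T) Two-constants theorem** [19]. Let $g$ be holomorphic on $|\zeta|\le\rho$ with $|g|\le M_1$. Suppose $|g|\le M_0\le M_1$ on a compact subset $E$ of the real diameter. Then $|g(\zeta)|\le M_0^\theta M_1^{1-\theta}$, where $\theta$ can be chosen as follows.

- If $E$ is the whole diameter, one may take $\theta=1-\frac4\pi\arctan(|\zeta|/\rho)$.
- If $E\subset[-\rho/2,\rho/2]$ has measure at least $\eta$ and $|\zeta|\le\rho/2$, one may take $\theta>0$ depending only on $\eta/\rho$.

**(M) Minimum modulus theorem** [20, Lecture 11]. Let $g$ be entire, with $g(0)\ne0$ and $|g(\zeta)|\le Ce^{C|\zeta|^2}$. There is $C'$ such that every interval $[\rho/2,\rho]$ with $\rho\ge2$ contains an $r$ for which $|g|\ge e^{-C'r^2}$ on $|\zeta|=r$.

### A.2 The upper bound

**Lemma 2.** *If $w$ is log-concave, then $q$ extends holomorphically to a tube $|\operatorname{Im}u|<b_0$, on which $|q(u)|\le C(1+|u|)$.*

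*Proof.* By Prékopa's theorem, $W$ is log-concave. Put $f(z,u)=W(z,u)\varphi(z)$. Fix a real $u_0$, let $z_0=q(u_0)$, and write $(g_1,g_2)=\nabla\log f(z_0,u_0)$.

We first bound $g_1$. By concavity and (8), the second derivative of $\log f$ in $z$ lies in $[-C,-1]$. If $g_1>0$, the mass of $f(\cdot,u_0)$ to the left of $z_0$ is at most $f(z_0,u_0)/g_1$, and the mass to the right is at least $cf(z_0,u_0)$. The ratio of these masses is $(1-\alpha)/\alpha$, so $g_1\le C$. Symmetrically, $g_1\ge-C$.

For complex $\zeta$ and $v$, concavity and (8) give
$$|f(z_0+\zeta,u_0+v)|\le f(z_0,u_0)\,|e^{g_2\cdot v}|\exp\big\{g_1\operatorname{Re}\zeta-\tfrac12(\operatorname{Re}\zeta)^2+C|\operatorname{Im}\zeta|^2+C|\operatorname{Im}v|^2\big\}.$$
Hence
$$\tilde H(\zeta,v)=e^{-g_2\cdot v}H(z_0+\zeta,u_0+v)/f(z_0,u_0)$$
is bounded for $|\zeta|,|v|\le1$, uniformly in $u_0$. Also $\tilde H(0,0)=0$ and $\partial_\zeta\tilde H(0,0)=-1$.

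By Rouché's theorem there are $r_0,b_0\in(0,1)$, independent of $u_0$, such that $\tilde H(\cdot,v)$ has exactly one zero in $|\zeta|<r_0$ whenever $|v|<b_0$. This zero is holomorphic in $v$. For real $v$ it is real by uniqueness, and so equals $q(u_0+v)-z_0$. The local extensions agree on overlaps because they agree at real points. The growth bound follows from (10). ∎

Suppose $w$ is log-concave. For any Gaussian function $\chi$, shifting the contour in the Fourier integral gives
$$\big|\widehat{e^{tq}\chi}(\omega)\big|\le Ce^{-b_0|\omega|/2}.\tag{12}$$

**Lemma 3.** *Let $w$ be log-concave and $|A|\le1$. If $\int|A*\varphi|\,\varphi\le\delta<1$, then*
$$\Big|\int A(u)e^{tq(u)}\varphi(u-h)\,du\Big|\le C\exp\big(-c\sqrt{\log(1/\delta)}\big).$$

*Proof.* We have
$$e^{i\omega\cdot u-|u|^2/4}=Ce^{-|\omega|^2}\int\varphi(u-h')\varphi(h'-2i\omega)\,dh',\qquad|\varphi(h'-2i\omega)|=\varphi(h')e^{2|\omega|^2}.$$
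So the Fourier transform of $A(u)e^{-|u|^2/4}$ is bounded by $C\min(1,\delta e^{|\omega|^2})$. Apply (12) with $\chi(u)=\varphi(u-h)e^{|u|^2/4}$. By Parseval's identity, the integral is at most
$$C\int e^{-b_0|\omega|/2}\min(1,\delta e^{|\omega|^2})\,d\omega.$$
Split this integral at $|\omega|^2=\frac12\log(1/\delta)$. ∎

*Proof of Theorem 1(a) and (c).* By (4), a test within tolerance $\delta$ has $|A_\psi*\varphi|\le\delta$. If $q$ is affine, then $e^{tq(u)}\varphi(u-h)$ is a bounded multiple of some $\varphi(u-h')$, and (5) gives (a). Part (c) follows from (5) and Lemma 3. ∎

### A.3 A non-affine critical function has large Fourier coefficients

For $\lambda>0$ and $t\in\mathbb C$, put
$$\chi(u)=e^{-\lambda|u|^2}\varphi(u-h),\qquad G_t=e^{tq}\chi.\tag{13}$$
We always take $\lambda\ge\lambda_0$, where $\lambda_0$ is a large constant depending on the design. The bounds on the derivatives of $q$ then give $|\hat G_{\pm1}(\omega)|\le C(1+|\omega|)^{-2(K-1)}$. In particular, $|\hat G_{\pm1}|^{3/4}$ is integrable.

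**Lemma 4.** *Suppose that $q$ is not affine. For every $\lambda\ge\lambda_0$ and $\eta>0$ there is $B_0$ such that, for all large $\Omega$, the set*
$$E_\Omega=\big\{t\in I:\ |\hat G_t(\omega)|\le e^{-B_0\Omega}\text{ for all }|\omega|\ge\Omega\big\}$$
*has measure less than $\eta$.*

*Proof.* Choose a real line $u(\zeta)=u_0+\zeta e$, with $|e|=1$, along which $q$ has second derivative $q_2\ne0$ at $\zeta=0$. We will fix a large radius $R\ge24$, and then $B_0$ in terms of $R$.

Suppose that the closed set $E_\Omega$ has measure at least $\eta$ along a sequence $\Omega\to\infty$. Constants in $O(\cdot)$ may depend on $R$ and $B_0$, but not on $\Omega$.

*Step 1: band-limited approximations of $e^q$ and $e^{-q}$.* By (10), the map $t\mapsto\hat G_t(\omega)$ is entire. It is bounded on $|t|\le2+2\max I$, uniformly in $\omega$. By (T),
$$|\hat G_{\pm1}(\omega)|\le Ce^{-\theta B_0\Omega}\qquad(|\omega|\ge\Omega),$$
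where $\theta>0$ depends only on $\eta$ and $I$.

Let $P_\pm$ be the inverse Fourier transform of $\hat G_{\pm1}1\{|\omega|<\Omega\}$. These functions are entire, and real at real points. Put $\rho=e^{-\theta B_0\Omega/4}$. Since $|\hat G_{\pm1}|^{3/4}$ is integrable,
$$|P_\pm-e^{\pm q}\chi|\le C\rho\ \text{ on }\mathbb R^{K-1},\qquad|P_\pm(u)|\le Ce^{\Omega|\operatorname{Im}u|}.$$
From now on we restrict all functions to the complex line $u(\zeta)$.

*Step 2: taking a logarithm.* The function $P_+P_--\chi^2$ is $O(\rho)$ on $[-2R,2R]$ and $O(e^{4R\Omega})$ on $|\zeta|\le2R$. By (T), it is $O(\rho^{1/6}e^{4R\Omega})$ on $|\zeta|\le3R/2$. Choose $B_0>96R/\theta$, so that this bound tends to zero.

Since $\chi$ has no zeros, $P_+$ has none in $|\zeta|\le3R/2$ for large $\Omega$. Let $f=\log(P_+/\chi)$ there, with $f(0)$ real. On the real diameter, $f$ is real and $f=q+O(\rho)$.

On the disc, $\operatorname{Re}f\le O(\Omega)$. The Borel–Carathéodory inequality gives $|f|=O(\Omega)$ on $|\zeta|\le R$. As $f=O(1)$ on the diameter, (T) improves this to
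$$|f|=O(\Omega^{1/4})\qquad(|\zeta|\le R/6).$$

*Step 3: continuing the quantile equation.* Consider $H(f(\zeta),u(\zeta))$. By (9), its modulus is at most $\exp(O(\Omega^{1/2}))$ on $|\zeta|\le R/6$. On the real diameter it is $O(\rho)$, because $H(q(u),u)=0$ and $H$ is Lipschitz in $z$. Since $\rho$ is exponentially small in $\Omega$, (T) yields
$$\sup_{|\zeta|\le R/12}|H(f(\zeta),u(\zeta))|\to0.\tag{14}$$

*Step 4: $f$ omits a ray.* Apply (M) to $m(u(\zeta))$. It gives $r\in[R/24,R/12]$ with $|m|\ge e^{-C'r^2}$ on $|\zeta|=r$. By the second bound in (9), there is $C_1$, independent of $R$, such that
$$|H(z,u(\zeta))|\ge\tfrac\alpha2e^{-C'r^2}\qquad\text{for real }z\ge C_1r\text{ and }|\zeta|=r.$$
By (14), for large $\Omega$ the function $f$ takes no value in $[C_1r,\infty)$ on this circle.

By the argument principle, the number of solutions of $f(\zeta)=z$ in $|\zeta|<r$ is then constant over $z\in[C_1r,\infty)$. It is zero for large $z$, since $f$ is bounded on the disc. So $f$ omits the ray on the whole disc.

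*Step 5: a contradiction.* The principal root $g=\sqrt{C_1r-f}$ is holomorphic on $|\zeta|<r$, has positive real part, and is real at $0$. Hence $|g|\le3g(0)$ on $|\zeta|\le r/2$. Since $f(0)\to q(u_0)$, we get $|f|\le C_2r$ there for large $\Omega$, with $C_2$ independent of $R$.

By Vitali's theorem, $f$ converges on $|\zeta|<r/2$ to a holomorphic extension of $q$ with the same bound. Cauchy's estimate gives
$$|q_2|\le8C_2/r\le192\,C_2/R.$$
Choosing $R>192\,C_2/|q_2|$ at the outset gives a contradiction. ∎

### A.4 The lower bound

**Lemma 5.** *Let $\lambda\ge\lambda_0$. There are $c_1,c_2\in(0,1)$ with the following property. Suppose $t\in I$ and $|\hat G_t(\omega)|\ge g$, where $0<g\le1$. For a suitable phase $\vartheta$, put*
$$A(u)=c_1g\,e^{-\lambda|u|^2}\cos(\omega\cdot u+\vartheta).\tag{15}$$
*Then $H(q_A(u),u)=A(u)$ has a solution with $|q_A-q|\le1$. The test $\phi_A=1\{z>q_A(u)\}$ satisfies $A_{\phi_A}=A$ and*
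$$\pi_{\phi_A}(t,h)\ge\beta_0(t,h)+c_2g^2.$$

*Proof.* We have $\partial_zH=-W\varphi$. By (10), for large $\lambda_0$ and small $c_1$ the solution exists and satisfies $|q_A-q|\le Cc_1g\le1$. The identity $A_{\phi_A}=A$ follows from (3).

Choose $\vartheta$ so that $\int\cos(\omega\cdot u+\vartheta)G_t(u)\,du=|\hat G_t(\omega)|$. Between $q$ and $q_A$, replace $e^{tz}$ by $e^{tq}$. This gives
$$\begin{aligned}p(t,h)\{\pi_{\phi_A}-\pi_\phi\}(t,h)&=e^{-t^2/2}\int\Big(\int_{q_A(u)}^{q(u)}W(z,u)e^{tz}\varphi(z)\,dz\Big)\varphi(u-h)\,du\\&\ge e^{-t^2/2}c_1g\,|\hat G_t(\omega)|-Cc_1^2g^2.\end{aligned}$$
Take $c_1$ small and use $p\le1$. ∎

*Proof of Theorem 1(b).* Take $\lambda\ge\lambda_0$ with $\lambda/(1+2\lambda)\ge c_0$, which is possible because $c_0<1/2$ in (11). For $t\notin E_\Omega$, Lemma 4 supplies $|\omega|\ge\Omega$ to which Lemma 5 applies with $g=e^{-B_0\Omega}$. A Gaussian integral gives
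$$|(A*\varphi)(h')|\le\exp\Big(-\frac{\lambda|h'|^2}{1+2\lambda}-\frac{|\omega|^2}{2(1+2\lambda)}\Big).$$
By (4) and (11), the conditional size of $\phi_A$ is within $Ce^{-\Omega^2/(2+4\lambda)}$ of $\alpha$, for every $h'$. Choose $\Omega$ so that this bound equals $\delta$. The gain in power is at least $c_2e^{-2B_0\Omega}$. ∎

## B Proofs for Unknown Noise

We write $O(n^{-\infty})$ for a quantity that is $O(n^{-j})$ for every $j$, uniformly over the laws considered.

### B.1 Averaging the design over permutations

Let the *main sample* consist either of all the rewards, or of all but the last $\lceil n^{3/4}\rceil$ rewards of each arm. For large $n$, $w$ depends only on the main sample.

Define $X_n=(Z_n,U_n)$ by (2), using the main-sample means $\bar R_a$. Let $\bar w_n$ be the average of $w$ over all within-arm permutations of the main sample. For every symmetric statistic $T$ and every law $G$,
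$$E_G[wT]=E_G[\bar w_nT].$$

Let $\Gamma$ be the event that, in the main sample, every sample variance is within $3n^{-1/4}$ of $\sigma_a^2$ and every $|R_{a,i}-\bar R_a|$ is at most $\log^2n$. Call $G\in\mathcal F$ *close* if its variances are within $2n^{-1/4}$ of the $\sigma_a^2$. For close $G$, the exponential moment bound and Rosenthal's inequality give $P_G(\Gamma^c)=O(n^{-\infty})$.

**Lemma 6.** *If $w$ is log-concave, then $|\bar w_n-W(X_n)|\le Cn^{-1/6}$ on $\Gamma$.*

*Proof.* Since $w=\int_0^11\{w>y\}\,dy$, it suffices to treat indicators of convex sets. We use Hájek's coupling [21].

For one arm, let $x_1,\dots,x_N$ be the centered main sample. A uniform permutation assigns batch labels with prescribed counts. Instead, draw the labels independently with the same proportions, and then relabel uniformly chosen surplus positions to restore the counts. On average $O(\sqrt n)$ labels change.

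The change in a batch sum is $\sum_i\varepsilon_ix_i$, where the $\varepsilon_i\in\{0,\pm1\}$ are exchangeable. Since $\sum_ix_i=0$, its second moment is
$$(E\varepsilon_1^2-E\varepsilon_1\varepsilon_2)\sum_ix_i^2=O(\sqrt n).$$
So the permuted vector $Y-MX_n$ is within mean square distance $O(n^{-1/2})$ of a sum of independent centered vectors. On $\Gamma$, that sum has covariance $\Sigma+O(n^{-1/4})$.

In fixed dimension, the normal approximation error of a standardized independent sum over convex sets is at most a constant times the sum of the third absolute moments [22]. Here it is $O(n^{-1/2}\log^2n)$. The $y$-neighborhood of the boundary of a convex set has Gaussian measure $O(y)$ [23]. With Chebyshev's inequality, the total error is
$$O\big(y+n^{-1/2}y^{-2}+n^{-1/4}\big).$$
Take $y=n^{-1/6}$. ∎

### B.2 The upper bounds in Theorem 2

Use all the rewards as the main sample, and let $\psi$ be $k$-accurate. Let $\bar\psi\in[0,1]$ be the permutation average of $w\psi$ divided by $\bar w_n$, with the value $\alpha$ where $\bar w_n=0$.

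Under $F$, couple $X_n$ with $X\sim N(0,I_K)$ so that $E|X_n-X|\le Cn^{-1/2}$. This is the mean central limit theorem [24], applied to each arm. Define the Gaussian test $\psi^*(x)=E[\bar\psi\mid X=x]$.

Let $\xi=(t',h')$ satisfy $|\xi|^2\le\frac1{20}\log n$. Let $\mathcal L_n$ be the likelihood ratio of $F_n^\xi$ to $F$, and put $\mathcal L=e^{\xi\cdot X-|\xi|^2/2}$. Expanding the cumulant generating functions gives
$$E|\log\mathcal L_n-\log\mathcal L|\le Cn^{-1/2}(1+|\xi|)^3.$$
Both ratios have mean one, so
$$E|\mathcal L_n-\mathcal L|=2E(\mathcal L-\mathcal L_n)_+\le2\|\mathcal L\|_2\big(E|\log\mathcal L_n-\log\mathcal L|\big)^{1/2}.$$
Here $\|\mathcal L\|_2\le n^{1/40}$. Lemma 6 also gives $E|\bar w_n-W(X)|\le Cn^{-1/6}$. Since $\mathcal L_n$ is symmetric, the Cauchy–Schwarz inequality yields
$$E_{F_n^\xi}[w\psi]=E[\bar w_n\bar\psi\,\mathcal L_n]=E_\xi[W\psi^*]+O(n^{-1/20}).\tag{16}$$
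The same holds with $\psi=\psi^*=1$.

For large $n$, the laws $F_n^{0,h'}$ in this range belong to $\mathcal F$ and satisfy the null hypothesis exactly. By (4), (6) and (16),
$$|(A_{\psi^*}*\varphi)(h')|\le n^{-k}+Cn^{-1/20}\qquad\big(|h'|^2\le\tfrac1{20}\log n\big).$$
Elsewhere the left side is at most one. Hence $\int|A_{\psi^*}*\varphi|\,\varphi\le n^{-c}$.

Now (5), (16) and Lemma 3 give the upper bound in (7). If $q$ is affine, the right side of (5) is a bounded multiple of $(A_{\psi^*}*\varphi)(h')$ at a bounded $h'$. This gives the upper bound in Theorem 2(b). ∎

### B.3 Lifting a Gaussian test

Fix a smooth function $\kappa$, supported in $[-1,1]$, with $\int\kappa\varphi=1$.

**Lemma 7.** *Let $w$ be log-concave. There are $a_1,\gamma_1>0$, independent of $\lambda$, with the following property. Let $A$ be zero, or be given by (15) with $|\omega|\le\log n$. Then some test $\psi_n$ has conditional power $\pi_{\phi_A}(t,h)+O(n^{-a_1})$ under $F_n^{t,h}$ for all $t\in I$, and satisfies, for all null $G\in\mathcal F$,*
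$$|E_G[(\psi_n-\alpha)1_{\mathcal D}]|\le1\{G\text{ close}\}\,\big|E_G[A^*(U_n)\kappa(Z_n)]\big|+O(n^{-\infty}).\tag{17}$$
*Here $A^*=0$ if $A=0$. Otherwise $A^*=c_nA+O(n^{-\lambda\gamma_1})$ uniformly, for some $c_n\in(0,1)$.*

*Proof.* Let $\gamma>0$ be small. Constants $C$ in exponents $n^{C\gamma}$ do not depend on $\gamma$ or $\lambda$.

*Step 1: smoothing and localizing.* Put
$$r=\sqrt{\gamma\log n},\qquad r'=r/C_0,\qquad\tau=n^{-\gamma/8},$$
where $C_0$ is a large constant. Let $\Theta$ be a smooth $[0,1]$-valued cutoff, equal to 1 on the unit ball and to 0 outside the ball of radius 2. Let $\varrho$ be a smooth step that rises from 0 to 1 on $[-1,1]$. Define
$$J_1(z,u)=W(z,u)\,\Theta(z/r)\,\big\{\varrho\big(n^\gamma(z-q_A(u))\big)-\alpha\big\},\qquad D(u)=\int J_1\varphi\,dz-A(u).$$
Then $|D|\le Cn^{-\gamma/2}$. Set
$$J=(1-\tau)\,\Theta(u/r')\,\{J_1-D(u)\kappa(z)\},\qquad\psi^*=\alpha+J/W.$$

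For large $C_0$, (8) gives $|D\kappa/W|\le Cn^{-\gamma/4}=o(\tau)$ on $|u|\le2r'$. Hence $c\tau\le\psi^*\le1-c\tau$. By construction,
$$\int J\varphi\,dz=A^*(u):=(1-\tau)\,\Theta(u/r')A(u).$$
This has the stated form, with $\gamma_1=\gamma/C_0^2$. The Gaussian powers of $\psi^*$ and $\phi_A$ differ by at most a negative power of $n$.

*Step 2: a Stein equation.* Put
$$V(z,u)=\varphi(z)^{-1}\int_z^\infty\{J(y,u)-A^*(u)\kappa(y)\}\varphi(y)\,dy.$$
Then $zV-\partial_zV=J-A^*\kappa$. The integrand has total integral zero, so $V$ vanishes outside the ball of radius $4r$. By (8), (10) and implicit differentiation of $q_A$, both $J$ and $V$ have $C^2$ norm $O(n^{C\gamma})$.

*Step 3: an unbiased version.* Set aside the last $\lceil n^{3/4}\rceil$ rewards of each arm as a pilot, and let $N_a$ be the size of the remaining main sample of arm $a$. For $\mathbf i=(i_1,\dots,i_K)$, let $X_n^{\mathbf i}$ be $X_n$ computed without the rewards $R_{a,i_a}$. With $v=\sum_a\ell_a^2\sigma_a^2/\nu_a$, define
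$$\xi_{\mathbf i}=\sqrt{n/v}\,\sum_a\ell_a(R_{a,i_a}-\mu_a^0),\qquad T=\frac1{\prod_aN_a}\sum_{\mathbf i}\xi_{\mathbf i}V(X_n^{\mathbf i})+A^*(U_n)\kappa(Z_n).$$
Under every null law, $\xi_{\mathbf i}$ has mean zero and is independent of $X_n^{\mathbf i}$. Therefore
$$E_GT=E_G[A^*(U_n)\kappa(Z_n)].\tag{18}$$
Also $E_GT^2\le n^C$ for null $G\in\mathcal F$.

In the unrotated coordinates,
$$X^{\mathbf i}_{n,a}-X_{n,a}=-\frac{\sqrt{n\nu_a}}{\sigma_a(N_a-1)}(R_{a,i_a}-\bar R_a),\qquad\xi_{\mathbf i}=Z_n+\sqrt{n/v}\,\sum_a\ell_a(R_{a,i_a}-\bar R_a).$$
On $\Gamma$, it follows that $T=0$ unless $|X_n|\le5r$.

Inside that ball, expand $V$ to first order and average over $\mathbf i$. On $\Gamma$, the coefficient of $-\partial_aV$ is $\ell_a\sigma_a/\sqrt{v\nu_a}+O(n^{-1/4})$. The leading terms form the unit vector in the $z$ direction. The Taylor remainder is $O(n^{-1/2+C\gamma}\log^6n)$. Thus, on $\Gamma$,
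$$T=(zV-\partial_zV+A^*\kappa)(X_n)+O(n^{-1/4+C\gamma})=J(X_n)+O(n^{-1/4+C\gamma}).$$
Moreover $W\ge cn^{-C\gamma}$ on the ball. Lemma 6 now gives
$$\alpha+T/\bar w_n=\psi^*(X_n)+O(n^{-1/6+C\gamma})\quad\text{on }\Gamma,\tag{19}$$
where the ratio is read as zero if $\bar w_n=0$. For small $\gamma$ the error is $o(\tau)$, so the left side lies in $[0,1]$ on $\Gamma$.

*Step 4: the test.* If every pilot variance is within $n^{-1/4}$ of $\sigma_a^2$, let $\psi_n$ be $\alpha+T/\bar w_n$ clipped to $[0,1]$. Otherwise let $\psi_n=\alpha$.

If $G$ is not close, the pilot passes with probability $O(n^{-\infty})$. Suppose $G$ is close. The pilot is independent of the main sample, and on $\Gamma$ no clipping occurs and $\bar w_n\cdot(T/\bar w_n)=T$. Using the symmetry of $T$ and the bound on $E_GT^2$, we obtain
$$E_G[w(\psi_n-\alpha)]=P_G(\text{pass})\,E_GT+O(n^{-\infty}).$$
Together with (18), this proves (17).

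Under $F_n^{t,h}$, the pilot passes and $\Gamma$ holds, except with probability $O(n^{-\infty})$. The law of $X_n$ is within Wasserstein distance $O(n^{-1/4})$ of $N((t,h),I_K)$, by [24]. The functions $W$ and $W\psi^*$ have Lipschitz constants $O(n^{C\gamma})$. The claim about power follows from (19) and Lemma 6. ∎

### B.4 The lower bounds in Theorem 2

Lemma 7 with $A=0$ proves part (a), and hence the lower bound in part (b).

For part (c), take $\lambda\ge\lambda_0$ with $\lambda\gamma_1\ge k+1$. Put $\Omega=C_3\sqrt{\log n}$, with $C_3$ to be chosen. For $t\notin E_\Omega$, Lemma 4 supplies $|\omega|\ge\Omega$ with $|\hat G_t(\omega)|>e^{-B_0\Omega}$. By (12), $|\omega|\le C\Omega\le\log n$ for large $n$. Define $A$ by (15) with $g=e^{-B_0\Omega}$.

By Lemmas 5 and 7, the lifted test has conditional power at least
$$\beta_0(t,h)+c_2e^{-2B_0\Omega}-O(n^{-a_1})\ \ge\ \beta_0(t,h)+\exp\big(-B\sqrt{\log n}\big)$$
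for a suitable $B$ and all large $n$.

It remains to check that this test is $k$-accurate. Let $G$ be close. Its variances are bounded below and its third central moments are bounded. Hence, whatever its means are,
$$|E_Ge^{i\zeta\cdot X_n}|\le e^{-|\zeta|^2/4}\qquad(|\zeta|\le c\sqrt n).$$
Fourier inversion gives
$$\big|E_G[A(U_n)\kappa(Z_n)]\big|\le C\iint e^{-|\omega'-\omega|^2/(4\lambda)}\,|\hat\kappa(y)|\,\big|E_Ge^{i(yZ_n+\omega'\cdot U_n)}\big|\,dy\,d\omega'.$$
We split the integral into three regions.

- The region $|\omega'|\le\Omega/2$ contributes at most $Ce^{-\Omega^2/(32\lambda)}$.
- The region $|\omega'|>\Omega/2$, $|(y,\omega')|\le c\sqrt n$ contributes at most $Ce^{-\Omega^2/16}$.
- The remaining region contributes $O(n^{-\infty})$, because $\kappa$ is smooth and $|\omega|\le\log n$.

For large $C_3$ the total is $O(n^{-k-1})$. Replacing $A$ by $A^*$ adds $O(n^{-\lambda\gamma_1})=O(n^{-k-1})$. By (17), the test is $k$-accurate for all large $n$. This proves the lower bound in (7) and completes the proof of Theorem 2. ∎
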